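# The cost of de-biasing Cox regression under heavy, risk-dependent censoring: a phase transition at the Maximum Likelihood threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massa, Mozeika and Coolen correct overfitting in Cox regression by inferring the signal strength and the cumulative base hazard from the data. They require censoring to be independent of the covariates, and the ratio $p/n$ of covariates to subjects to be small enough for the Maximum Likelihood (ML) estimator to exist. We ask whether this threshold limits only ML, or every method. We assume Gaussian covariates with unknown covariance, a signal strength of order one, and non-informative censoring that may depend on the true risk score, with dropout probability at most $1/2$. We let $n\to\infty$ at fixed $p/n=2x\delta\log(1/\delta)$, and then let the uncensored fraction $\delta$ tend to zero. The ML estimator exists for $x<1$ and not for $x>1$. We prove that the minimax variance per event, for the signal strength and for the log cumulative base hazard at the end of the study, is at most polylogarithmic in $1/\delta$ for $x<1$, and equals $\delta^{-(x-1)^2/(4x)+o(1)}$ for $x\ge1$. The lower bound needs only departures of order $n^{-1/2}$ from independent censoring. If censoring is known to be exactly independent, the variance stays polylogarithmic for every $x$.

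## 1. Introduction

When the number $p$ of covariates is proportional to the sample size $n$, ML estimators are biased [3,4]. For Cox's model [2] with censoring, Massa, Mozeika and Coolen [1] computed this bias by the replica method. They also proposed an algorithm that removes it without knowledge of the data-generating parameters, by reconstructing the signal strength $S$ and the cumulative base hazard $\Lambda_0$.

That algorithm has two restrictions. First, $\zeta=p/n$ must lie below the value $\zeta_c$ at which the ML estimator ceases to exist [5]. Second, censoring must be independent of the covariates. Cox regression itself does not need this, and the replica equations of [1] keep their form when dropout depends on a subject's risk score. One may therefore hope to lift both restrictions.

The first looks like a defect of ML alone, since penalized Cox estimators [6] and moment estimators for generalized linear models [7,8] work where ML does not. Covariate-dependent missingness has been treated in the proportional regime by Celentano and Wainwright [9], using a regression model for the missingness. The closest lower bounds that we know of [10,11] concern linear regression, and locate the obstruction in an unknown covariance matrix with $p>n$. None of these results gives $\zeta_c$ a meaning for estimators other than ML.

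We show that under heavy censoring it has one. If dropout may depend on the risk score, the smallest variance achievable by any method undergoes a transition at the ML threshold. We determine its exponent on both sides. Either restriction can be lifted separately at polylogarithmic cost in $1/\delta$, but lifting both costs a power of $1/\delta$. This happens at small $p/n$, even with known covariance.

Two ideas are borrowed. The first is that an estimated linear predictor acts as a measurement of the true one with Gaussian error [12,13]. The second is to correct survival estimating equations for such error [14,15]. To these we add a proof that the full data carry essentially no more information than one such measurement per subject, a least favourable censoring mechanism, and an estimator with the matching exponent.

Section 2 fixes notation and Section 3 states the results. Section 4 proves the lower bound, Section 5 constructs the estimator, and Section 6 discusses the scope of the results. Longer derivations are in the Appendices.

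## 2. Definitions

We observe $n$ independent triples $(t_i,\Delta_i,z_i)$, where $t_i=\min\{T_i,C_i\}$ and $\Delta_i=\mathbf 1(T_i<C_i)$. The covariates $z\in\mathbb R^p$ have law $N(0,A)$, with $A$ positive definite and unknown. The event time satisfies
$$
P(T>t\mid z)=\exp[-\Lambda_0(t)e^{Sy}],\qquad S=|A^{1/2}\beta_0|,\qquad y=\beta_0\cdot z/S, \tag{1}
$$
with $\Lambda_0$ continuous and $\Lambda_0(0)=0$. The risk score $y$ is standard normal.

The study ends at time 1. The censoring time $C\in[0,1]$ is independent of $T$ given $z$, and its conditional law depends on $z$ only through $y$, in an unknown way. Let $\mathcal M(\delta)$ be the class of these models with
$$
\tfrac12\le S\le2,\qquad P(C=1\mid z)\ge\tfrac12,\qquad |E\Delta-\delta|\le\delta^2. \tag{2}
$$
Let $\mathcal M_0(\delta)$ be the subclass in which $C$ is independent of $z$, as in [1].

Fix $x>0$ and put
$$
L=\log(1/\delta),\qquad \zeta=2x\delta L,\qquad p=\lfloor\zeta n\rfloor . \tag{3}
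$$
There are then about $2xL$ covariates per event. We always take $n\to\infty$ first and $\delta\to0$ second.

The target is either $S$ or $\log\Lambda_0(1)$. Let $e_n$ be the infimum of the numbers $e$ for which some estimator has error at most $e$, with probability at least $9/10$, under every model in the class. Estimators may depend on $\delta$. The lower and upper *minimax variances per event* are
$$
V_-=\liminf_{n\to\infty}\delta n\,e_n^2,\qquad V_+=\limsup_{n\to\infty}\delta n\,e_n^2 . \tag{4}
$$

We write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, $\mathrm Dy=\varphi_1(y)\,dy$, and $\Phi$ for the standard normal distribution function. The positive constants $c,K$ may change between lines. Except in Lemma 4 and its proof, they do not depend on $n$, $\delta$ or the model, and $o(1)$ refers to $\delta\to0$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over the class.

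## 3. Minimax variance and the existence of the ML estimator

We first locate the ML threshold. Zhang, Zhou and Ye [5] characterize it in general through limits of quadratic programs. We need only its heavy-censoring form $\zeta_c\sim2\delta\log(1/\delta)$, which Appendix C derives directly.

**Proposition 1.** *Fix $x\ne1$ and let $\delta$ be sufficiently small. In $\mathcal M(\delta)$, with high probability, Cox's partial likelihood has a maximizer if $x<1$ and has none if $x>1$.*

Our main result concerns all estimators. Define
$$
\mathcal E(x)=0\quad(x\le1),\qquad \mathcal E(x)=\frac{(x-1)^2}{4x}\quad(x\ge1). \tag{5}
$$

**Theorem 2.** *Fix $x>0$. In $\mathcal M(\delta)$, for either target,*
$$
V_-=\delta^{-\mathcal E(x)+o(1)},\qquad V_+=\delta^{-\mathcal E(x)+o(1)}\qquad(\delta\to0).
$$
*If $x<1$, then $c\le V_-\le V_+\le L^K$ for small $\delta$. The lower bounds remain true if $A=I$ is known, the base hazard rate is constant in time, and the conditional censoring law is within $O(n^{-1/2})$ in total variation of a known law that does not depend on $z$. The constant in this last $O(\cdot)$ depends on $\delta$ and $x$.*

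The transition is caused by the censoring mechanism. Appendix D adapts the moment method of [7,8] to give the following comparison.

**Proposition 3.** *Fix $x>0$. In $\mathcal M_0(\delta)$, for either target, $V_+\le L^K$ for small $\delta$.*

The following heuristic explains why the two thresholds coincide; it is not used in the proofs. With $d=\delta n$ events, the best unbiased proxy for a new subject's risk factor $Sy$ has noise variance $\sigma^2\approx p/d=2xL$. To eliminate the unknown censoring law, one must compare an event with subjects at risk whose proxy is larger by $\sigma^2$. The number of useful comparisons is about
$$
\int\min\{n\varphi_\sigma(v),\,d\varphi_\sigma(v-\sigma^2)\}\,dv=d\,\delta^{\mathcal E(x)+o(1)}.
$$
Overfitting shifts the in-sample scores of the events by the same amount $p/d$. So events run out of comparison subjects at the point where ML can separate them from everyone else.

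## 4. A least favourable censoring mechanism

### 4.1. Reduction to one noisy measurement of the risk score

Let $W_s(o|y)$ be positive probability densities for an outcome $o$, with respect to a finite measure $\mu$, defined for $s$ near zero. Assume that $\log W_s$ is twice continuously differentiable in $(s,y)$. Assume also that $W_s$, $\log W_s$ and these derivatives are bounded in absolute value by $Ke^{K|y|}$.

Write $\ell=\partial_s\log W_s(o|y)$. With $y,\xi$ independent standard normals and $o\sim W_s(\cdot|y)$, put
$$
J_s(q)=E\Big[E\big(\ell\mid o,\ \sqrt q\,y+\sqrt{1-q}\,\xi\big)^2\Big]. \tag{6}
$$
This is the Fisher information when $y$ is measured with error.

Now draw $\theta$ uniformly from the unit sphere in $\mathbb R^p$. Given $\theta$, draw independent pairs with $z_i\sim N(0,I)$ and $o_i\sim W_s(\cdot|\theta\cdot z_i)$. Let $I_n(s)$ be the Fisher information about $s$ in $(o_i,z_i)_{i\le n}$ when $\theta$ is not observed.

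**Lemma 4.** *Let $Q$ be a probability density with $\log Q$ bounded, and put $\mathcal I=E_{s=0}\log[W_0(o|y)/Q(o)]$. Suppose that $p/n\to\zeta$, $\epsilon>0$ and $2(1+\epsilon)\mathcal I/\zeta<q<1$. Then for every sequence $s_n\to0$,*
$$
\limsup_{n\to\infty}I_n(s_n)/n\le(1+1/\epsilon)\,J_0(q).
$$

The proof is in Appendix A.

### 4.2. The family of models

Take $A=I$, $\beta_0=(1+s)\theta$ and $\Lambda_0(t)=\lambda e^st$, so that both targets move by $s$. Let
$$
P(C>t\mid y)=\exp[-(1+t)/4+s\,g(t,y)],\qquad 0\le t<1, \tag{7}
$$
where $g$ is smooth with compact support in $[0,1]\times\mathbb R$. Choose $\lambda$ so that $E\Delta=\delta$ at $s=0$. Then
$$
\delta=(1+O(\delta))\,\lambda e^{1/2}\int_0^1e^{-(1+t)/4}\,dt. \tag{8}
$$
For each $g$, these models belong to $\mathcal M(\delta)$ when $|s|$ is small enough.

Put
$$
r_s(t,y)=\exp\big[-(1+t)/4+s\,g(t,y)-\lambda te^{y+s(1+y)}\big].
$$
The outcome is $o=(t,\Delta)$. Let $\mu$ consist of unit atoms at $(0,0)$ and $(1,0)$, and Lebesgue measure on $(0,1)\times\{0,1\}$. The outcome densities are
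$$
\begin{aligned}
W_s(0,0|y)&=1-r_s(0,y), & W_s(t,1|y)&=\lambda e^{y+s(1+y)}r_s(t,y),\\
W_s(1,0|y)&=r_s(1,y), & W_s(t,0|y)&=-\partial_tr_s(t,y)-W_s(t,1|y).
\end{aligned} \tag{9}
$$
The last expression equals $(\frac14-s\,\partial_tg)r_s$, so the assumptions of Section 4.1 hold.

Take $Q=W_0(\cdot|y=\frac12)$ and write $w=e^{y-1/2}$. Since $w\log w-w+1$ is non-negative with mean $\frac12$, equation (8) gives
$$
\mathcal I=\lambda e^{1/2}\int_0^1E\big[r_0(t,y)(w\log w-w+1)\big]\,dt\le\tfrac12\delta\,(1+O(\delta)). \tag{10}
$$
Fix $0<x'<x$, and $\epsilon>0$ with $(1+\epsilon)x'<x$. By (3) and (10), Lemma 4 applies for small $\delta$ with
$$
q=1/(1+\sigma^2),\qquad \sigma^2=2x'L\ge8.
$$
The measurement in (6) is then equivalent to $v=y+\sigma\xi$.

### 4.3. Choice of the perturbation

For $f\in L^2(\mathrm Dy)$ define $\bar f(v)=\int\mathrm Dy\,f(y)\varphi_\sigma(v-y)$. We have $\varphi_\sigma(v-y)=\varphi_\sigma(v)e^{vy/\sigma^2-y^2/(2\sigma^2)}$. The Cauchy–Schwarz inequality and a direct substitution give, respectively,
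$$
|\bar f(v)|\le\|f\|\,\varphi_\sigma(v)e^{v^2/\sigma^4},\qquad
\overline{e^yf}(v)=e^{v+\sigma^2/2}\bar f(v+\sigma^2). \tag{11}
$$
The second relation implies
$$
\int\frac{(\overline{e^yf})^2}{\varphi_\sigma}\,dv=\int e^{v-\sigma^2/2}\,\frac{\bar f^{\,2}}{\varphi_\sigma}\,dv. \tag{12}
$$

For $|y|\le1$ we have $W_0(o|y)\ge c\lambda^\Delta$. Pairing $y$ with $-y$ therefore gives $\overline{W_0}\ge c\lambda^\Delta\varphi_\sigma$. Put
$$
h=\partial_sr_s|_{s=0}=\big[g-\lambda te^y(1+y)\big]r_0,\qquad H=\bar h,\qquad B=\overline{(1+y)r_0}.
$$
At $s=0$ the event density has derivative $\lambda e^y[h+(1+y)r_0]$. Inserting (9) and (12) into $J_0(q)=\int d\mu\,dv\,(\overline{\partial_sW})^2/\overline{W_0}$, we obtain $J_0(q)\le K\mathcal J[H]$, where
$$
\mathcal J[H]=\int\frac{dv}{\varphi_\sigma(v)}\Big\{H(0,v)^2+\int_0^1\Big[(\partial_tH)^2+\lambda e^{v-\sigma^2/2}(H+B)^2\Big]dt\Big\}. \tag{13}
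$$

We next show that $H$ can be chosen almost freely. Let $\mathcal H=L^2\big((1+e^v)\,dv/\varphi_\sigma(v)\big)$. By (11), the map $f\mapsto\bar f$ is bounded from $L^2(\mathrm Dy)$ to $\mathcal H$.

The image of $C_c^\infty$ is dense. Indeed, suppose $F\in\mathcal H$ is orthogonal to it. Then the absolutely convergent integral $\int F(v)(1+e^v)e^{vy/\sigma^2}dv$ vanishes for every $y$. Uniqueness of Laplace transforms gives $F=0$.

Now consider finite sums $g=\sum_jP_j(t)f_j(y)/r_0(t,y)$, with polynomials $P_j$ and $f_j\in C_c^\infty$. They give
$$
H=\sum_jP_j(t)\bar f_j-\overline{\lambda te^y(1+y)r_0}.
$$
These functions are dense in $C^1([0,1];\mathcal H)$: approximate the value at $t=0$, approximate the time derivative by Bernstein polynomials, and integrate. The functional $\mathcal J$ is continuous on this space. Hence we can approach its value at
$$
H_\star(t,v)=-B(t,v)\,\mathbf 1\big(\lambda e^{v-\sigma^2/2}>1\big).
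$$

By (11), $|B|+|\partial_tB|\le K\varphi_\sigma e^{v^2/\sigma^4}$. For $0\le a\le1$ we use $\min\{1,X\}\le X^a$ to obtain
$$
\mathcal J[H_\star]\le K\int\min\{1,\lambda e^{v-\sigma^2/2}\}\,\varphi_\sigma(v)e^{2v^2/\sigma^4}dv\le K\lambda^ae^{-a(1-a)\sigma^2/2}. \tag{14}
$$
The last step is a Gaussian integral with variance $\sigma^2/(1-4/\sigma^2)\le\sigma^2+8$.

Choose $a=\min\{1,(1+x')/(2x')\}$, for which $a+a(1-a)x'=1+\mathcal E(x')$. We conclude that some admissible $g$, independent of $n$, satisfies
$$
J_0(q)\le K\delta^{1+\mathcal E(x')}. \tag{15}
$$

### 4.4. Proof of the lower bounds in Theorem 2

By Lemma 4 and (15), there is a constant $K_1$ with the following property. For any positive sequence $s_n\to0$ and all large $n$,
$$
\sup_{0\le s\le s_n}I_n(s)\le K_1n\delta^{1+\mathcal E(x')}.
$$
Take $s_n=(K_1n\delta^{1+\mathcal E(x')})^{-1/2}$. Averaged over $\theta$, the data laws at $s=0$ and $s=s_n$ have total variation distance at most
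$$
\tfrac12\int_0^{s_n}\sqrt{I_n(s)}\,ds\le\tfrac12 .
$$
So every estimator has error at least $s_n/2$, with probability at least $1/4$, under one of these two mixtures, and hence under some model in the class. This gives $e_n\ge s_n/2$ and
$$
V_-\ge c\,\delta^{-\mathcal E(x')}\qquad\text{for every fixed }x'<x.
$$
Since $\mathcal E$ is continuous, the lower bounds follow. ∎

The law (7) lets some subjects drop out at time zero, but the location of the transition does not depend on this. Replace $(1+t)/4$ by $t/4$, require $g(0,\cdot)=0$, and approximate $(1-e^{-t/\eta})H_\star$ instead of $H_\star$. For $0<\eta\le1$, (13) is then at most $K(\eta\delta+\eta^{-1}\delta^{1+\mathcal E(x')})$. Optimizing over $\eta$ gives $V_-\ge c\,\delta^{-\mathcal E(x')/2}$, which is still a positive power of $1/\delta$ when $x'>1$.

## 5. A de-biasing protocol that attains the bound

### 5.1. Eliminating the censoring law

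Let $r(t,y)=P(t_i\ge t\mid y_i=y)$. From (1) and (2),
$$
\tfrac14(1-e^{-\Lambda_0(1)})\le E\Delta\le e^2\Lambda_0(1),
$$
so $c\delta\le\Lambda_0(1)\le K\delta$. Moreover,
$$
P(t_i\in dt,\ \Delta_i=1\mid z_i)=e^{Sy_i}r(t,y_i)\,d\Lambda_0(t). \tag{16}
$$
For two subjects it follows that
$$
E[\Delta_i\mathbf 1(t_j\ge t_i)\mid z_i,z_j]=\delta\,e^{Sy_i}M(y_i,y_j),\qquad
M(y,y')=\frac1\delta\int_0^1r(t,y)r(t,y')\,d\Lambda_0(t). \tag{17}
$$
All we use about $M$ is that it is symmetric, that $0\le M\le K$, and that $M\ge c$ on $[-1,1]^2$.

For a block of $N$ subjects, define the Gehan-type average [17]
$$
\mathbb U[f]=\frac1{\delta N(N-1)}\sum_{i\ne j}\Delta_i\mathbf 1(t_j\ge t_i)f(z_i,z_j).
$$

### 5.2. The algorithm

Set aside blocks 1 to 4, each with $N=\lfloor n/L\rfloor$ subjects. The remaining subjects form block 0. Let $\hat A_k$ be the average of $zz^{\mathsf T}$ in block $k$. If an expression below is undefined, return an arbitrary value.

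**Step 1: candidate directions.** Let $\bar z$ be the mean covariate vector of the events in block 0, and take $b_1$ to be a positive multiple of $\hat A_0^{-1}\bar z$. On the same block, maximize over $(b,\tau,t)$ the absolute empirical covariance between $\mathbf 1(b\cdot z_i\le\tau)$ and $\mathbf 1(t_i\ge t)$, and call the maximizing direction $b_2$. Normalize both by $b\cdot\hat A_0b=1$.

**Step 2: calibration.** Let $\Gamma_k=\mathbb U[z-z']$ on block $k=1,2$. For each $b\in\{b_1,b_2,-b_2\}$ compute
$$
\hat\gamma=\Big(\frac{N-p+1}{N}\,\Gamma_1\cdot\hat A_3^{-1}\Gamma_2\Big)^{1/2},\qquad
\hat\alpha=\frac{b\cdot\Gamma_1}{\hat\gamma},\qquad
\hat\nu=b\cdot\hat A_3b-\hat\alpha^2+\frac1L. \tag{18}
$$
Keep the candidate with the largest $\hat\alpha$, and write $u=b\cdot z$. The numbers $\hat\alpha$ and $\hat\nu$ estimate
$$
\alpha=\operatorname{Cov}(u,y),\qquad \nu=\operatorname{Var}(u)-\alpha^2+1/L,
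$$
where $b$ is held fixed.

**Step 3: estimation.** Define
$$
F_w(u)=\frac{\varphi_{1/\sqrt L}(u-w\nu/\alpha)}{\varphi_{\sqrt\nu}(w\nu/\alpha)},\qquad F'_w=\partial_wF_w. \tag{19}
$$
In block 4, $u-\alpha y$ is Gaussian and independent of $(y,t,\Delta)$. A Gaussian convolution therefore gives
$$
E[F_w(u)\mid y,t,\Delta]=k(y)e^{wy},\qquad k(y)=e^{-\alpha^2y^2/(2\nu)}. \tag{20}
$$
Thus $F_w$ plays the role of Nakamura's corrected exponential [14]. It is localized in $u$, which reduces its variance enough to reach the optimal exponent.

Let $\hat F_w$ be (19) with $(\hat\alpha,\hat\nu)$ in place of $(\alpha,\nu)$, and put $a=\min\{1,(1+x)/(2x)\}$. On block 4, let $\hat S$ minimize over $s\in[\frac12,2]$ the absolute value of
$$
\hat\Psi(s)=\mathbb U\big[\hat F'_{(a-1)s}(u)\,\hat F_{as}(u')-\hat F_{(a-1)s}(u)\,\hat F'_{as}(u')\big]. \tag{21}
$$
Finally compute, on the same block, the weighted Breslow estimator
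$$
\hat\Lambda(t)=\sum_{i:\,t_i\le t}\frac{\Delta_i\hat F_{(a-1)\hat S}(u_i)}{\sum_{j:\,t_j\ge t_i}\hat F_{a\hat S}(u_j)}. \tag{22}
$$
Appendix B proves that $\hat S$ and $\log\hat\Lambda(1)$ attain the upper bounds in Theorem 2.

### 5.3. The association parameters

In [1], the bias of an estimator $\tilde\beta$ is measured by $\hat\kappa=\beta_0\cdot A\tilde\beta/\beta_0\cdot A\beta_0$. The choice $\tilde\beta=\hat Sb/\hat\alpha$ has $\hat\kappa=\hat S\alpha/(S\hat\alpha)$. By Appendix B, $\hat\kappa-1$ then obeys the same bound as $\hat S-S$, and $|A^{1/2}\tilde\beta|\le L$ with high probability.

For $x>1$, no estimator obeying this norm bound achieves a smaller exponent for $\hat\kappa-1$. Indeed, with $3N$ additional subjects, Step 2 applied to $b=\tilde\beta$ estimates $S\hat\kappa$ with error of order $L^K/\sqrt{\delta n}$. A smaller exponent for $\hat\kappa-1$ would therefore give a smaller exponent for $S$. This contradicts Section 4, whose proof is unaffected by a factor $1+3/L$ in the sample size.

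## 6. Conclusion

Under heavy censoring, de-biasing without knowledge of the data-generating parameters extends to risk-dependent dropout, at polylogarithmic cost, for every $x<1$. This is the range in which the ML estimator exists. For $x>1$ the rate $n^{-1/2}$ is still attainable, but every method effectively loses all but a fraction $\delta^{(x-1)^2/(4x)+o(1)}$ of the events.

The result has three limitations. It is an iterated limit, and the logarithmic factors may matter at realistic event rates. The search for $b_2$ is not claimed to be computationally efficient. Finally, the lower bound covers censoring that depends arbitrarily on the covariates, since that class is larger, but the upper bound requires dependence through the risk score only.

## Appendix A. Proof of Lemma 4

Fix $p$, write $s=s_n$, and extend the sample to $N=\lfloor(1+\epsilon)n\rfloor$ subjects. Let $\mathcal D_m$ denote the data of the first $m$ subjects, and $\ell_i$ the score of subject $i$. Constants here may depend on the family $W$.

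### A.1. From all subjects to one

The score of the mixture is $U_m=E[\sum_{i\le m}\ell_i\mid\mathcal D_m]$, and $I_m=EU_m^2$. Since $E[\ell_m\mid\theta,\mathcal D_{m-1}]=0$, the sequence $U_m$ is a martingale and $E[\ell_mU_{m-1}]=0$.

Put $a_m^2=E[E(\ell_1\mid\mathcal D_m)^2]$, which is non-decreasing in $m$. Exchangeability and the Cauchy–Schwarz inequality give
$$
I_m=mE[\ell_mU_m]=mE[\ell_m(U_m-U_{m-1})]\le m\,a_m\sqrt{I_m-I_{m-1}}.
$$
We may assume $I_n>0$. For $n<m\le N$ it follows that
$$
\frac1{I_{m-1}}-\frac1{I_m}\ge\frac{I_m-I_{m-1}}{I_m^2}\ge\frac1{m^2a_N^2}.
$$
Summing over $m$ yields $I_n\le(1+1/\epsilon+o(1))\,n\,a_N^2$. It remains to prove that $\limsup a_N^2\le J_0(q)$.

### A.2. What the other subjects reveal about the direction

Let $\mathcal D$ be the data of subjects $2,\dots,N$, and let $\langle\cdot\rangle$ be the posterior average over $\theta$ given $\mathcal D$. Fix $0<\eta<1$. Let $\Pi$ project onto the eigenvectors of $\langle\theta\theta^{\mathsf T}\rangle$ with eigenvalues above $\eta$. Its rank is at most $1/\eta$. (Conditioning on finitely many directions in this way is in the spirit of the pinning lemma [18].) We claim that
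$$
P(|\Pi\theta|^2>q)\to0. \tag{A.1}
$$

Consider the reference law under which the outcomes are drawn from $Q$, independently of everything else. Keep $\Pi$ the same function of $\mathcal D$. Under this law $\theta$ is independent of $\Pi$. For rank $j\ge1$, $|\Pi\theta|^2$ then has a Beta$(j/2,(p-j)/2)$ law, so the event in (A.1) has probability at most $e^{-pq/2+o(p)}$.

Under the true law, the log-likelihood ratio against the reference law is $\sum_{i=2}^N\log[W_s(o_i|y_i)/Q(o_i)]$. By Chebyshev's inequality, this is at most $N\mathcal I+o(n)$ with probability tending to one. Hence
$$
P(|\Pi\theta|^2>q)\le o(1)+e^{N\mathcal I-pq/2+o(n)}.
$$
The assumption on $q$ makes this tend to zero.

### A.3. Removing the remaining directions

Let $(o,z)$ and $\ell$ belong to subject 1. Put
$$
X=\langle\partial_sW_s(o|\theta\cdot z)\rangle,\qquad Y=\langle W_s(o|\theta\cdot z)\rangle,
$$
and let $X_\Pi,Y_\Pi$ be their Gaussian averages over $(I-\Pi)z$. Then
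$$
\ell':=E[\ell\mid o,z,\mathcal D]=X/Y,\qquad \ell'':=E[\ell\mid o,\Pi z,\mathcal D]=X_\Pi/Y_\Pi .
$$
For smooth $f$, the definition of $\Pi$ and the Cauchy–Schwarz inequality give
$$
|(I-\Pi)\nabla_z\langle f(\theta\cdot z)\rangle|^2\le\eta\,\langle f'(\theta\cdot z)^2\rangle.
$$
By the Gaussian Poincaré inequality, $E_z|X-X_\Pi|+E_z|Y-Y_\Pi|\le K\sqrt\eta$ for every $o$ and $\mathcal D$. Therefore
$$
\begin{aligned}
E|\ell'-\ell''|&\le E_{\mathcal D}E_z\int d\mu\,\big(|X-X_\Pi|+|Y-Y_\Pi|\,|\ell''|\big)\\
&\le K\eta^{1/4}+2E\big[|\ell''|\,\mathbf 1(|\ell''|>\eta^{-1/4})\big]\le K\eta^{1/4}.
\end{aligned}
$$
In the second line we used $|Y-Y_\Pi|\le Y+Y_\Pi$ where $|\ell''|>\eta^{-1/4}$.

Both $\ell'$ and $\ell''$ have bounded fourth moments, being conditional expectations of $\ell$. Hölder's inequality then gives $\|\ell'-\ell''\|_2\le K\eta^{1/12}$.

Revealing $\theta$ as well can only increase the second moment of a conditional expectation. Given $(\theta,\mathcal D)$, observing $\Pi z$ amounts to measuring $y$ with squared correlation $|\Pi\theta|^2$. Also $J_s$ is non-decreasing, because noise can be added to a measurement. Thus
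$$
E\ell''^2\le EJ_s(|\Pi\theta|^2)\le J_s(q)+K\,P(|\Pi\theta|^2>q).
$$

Finally, if $u$ denotes the measurement in (6), then
$$
J_s(q)=\int d\mu\,E_u\frac{E(\partial_sW_s\mid u)^2}{E(W_s\mid u)}.
$$
The integrand is at most $E(W_s\ell^2\mid u)\le E(Ke^{K|y|}\mid u)$, so dominated convergence gives $J_{s_n}(q)\to J_0(q)$. With (A.1) we obtain $\limsup a_N\le\sqrt{J_0(q)}+K\eta^{1/12}$. Let $\eta\to0$. ∎

## Appendix B. Accuracy of the de-biasing protocol

The estimators are invariant under invertible linear maps of the covariates, so we take $A=I$ and $\beta_0=S\theta$. Throughout, $\delta$ is small.

Write $\varepsilon_n=L^K/\sqrt{\delta n}$, where $K$ may increase between lines. The notation $O_P$ refers to $n\to\infty$, uniformly over the class, with constants independent of $\delta$.

### B.1. The candidate directions

We use two standard bounds [19], which hold on block 0 with high probability. First, $\|\hat A_0-I\|\le K\sqrt\zeta$. Second, empirical frequencies are uniformly within $K\sqrt\zeta$ of their means on a class of sets of VC dimension $O(p)$. By the first, all candidates have $|b|=1+O(\sqrt\zeta)$.

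We claim that with high probability some candidate satisfies
$$
\alpha=b\cdot\theta\ge(1-o(1))\,S/\sqrt{2xL}. \tag{B.1}
$$
Put $D=\sup_{t,\tau}|\operatorname{Cov}(r(t,y),\mathbf 1(y\le\tau))|$, and distinguish two cases.

Suppose $D\ge L^{-1/4}$. By the second bound, the population covariance at the maximizer in Step 1 has absolute value at least $D-K\sqrt\zeta$. By the Hermite expansion, functions of two jointly Gaussian variables are no more correlated than the variables themselves. Hence $|b_2\cdot\theta|/|b_2|\ge D-K\sqrt\zeta$, and one of $\pm b_2$ satisfies (B.1).

Suppose $D<L^{-1/4}$. For $f(y)=e^{Sy}$ and $f(y)=ye^{Sy}$, uniformly in $t$,
$$
|\operatorname{Cov}(r(t,y),f(y))|\le\int|f'(\tau)|\min\{D,\Phi(-|\tau|)\}\,d\tau=o(1).
$$
Since $Er(t,y)\ge\frac13$ for $t\le1$, equation (16) gives $E[y\mid\Delta=1]=S+o(1)$. The covariates orthogonal to $\theta$ are independent of the outcomes. So, with high probability,
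$$
\theta\cdot\bar z=S+o(1),\qquad |\bar z|^2=(1+o(1))\,2xL.
$$
As $b_1=\bar z/|\bar z|+O(\sqrt\zeta)$, the candidate $b_1$ satisfies (B.1).

### B.2. Calibration

By (17) and the symmetry of $M$, we have $E\Gamma_k=\gamma\theta$, where
$$
\gamma=\tfrac12E\big[M(y,y')(e^{Sy}-e^{Sy'})(y-y')\big]\in[c,K].
$$
Along any unit vector, the kernel of $\Gamma_k$ has second moment at most $K/\delta$. Hence $\Gamma_k$ has variance at most $K/(\delta N)$ in every direction, and $E|\Gamma_k|^2\le KL^2$. Independence of the blocks gives
$$
\Gamma_1\cdot\Gamma_2=\gamma^2+O_P(\varepsilon_n),\qquad b\cdot\Gamma_1=\gamma\alpha+O_P(\varepsilon_n).
$$

For a fixed vector $f\ne0$, the ratio $N|f|^2/(f\cdot\hat A_3^{-1}f)$ has a $\chi^2_{N-p+1}$ law. Applying this to $f=\Gamma_1\pm\Gamma_2$ shows that $\hat\gamma=\gamma+O_P(\varepsilon_n)$. Also $b\cdot\hat A_3b=|b|^2+O_P(N^{-1/2})$. Thus, for all three candidates,
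$$
|\hat\alpha-\alpha|+|\hat\nu-\nu|=O_P(\varepsilon_n). \tag{B.2}
$$
The selected candidate therefore satisfies (B.1) with high probability, and $1/L\le\nu\le1+o(1)$.

### B.3. The signal strength

Condition on blocks 0 to 3. We first compute with $F$ in place of $\hat F$. By (17), (20) and symmetrization, (21) has mean
$$
\Psi(s)=\tfrac12E\Big[M(y,y')k(y)k(y')e^{as(y+y')}\big(e^{(S-s)y}-e^{(S-s)y'}\big)(y-y')\Big].
$$
The integrand has the sign of $S-s$, and $k(y)\ge e^{-Ly^2}$. Restricting to $|y|,|y'|\le L^{-1/2}$ gives
$$
\Psi(S)=0,\qquad |\Psi(s)|\ge cL^{-2}|s-S|. \tag{B.3}
$$

From (19),
$$
\sup_uF_w=\sqrt{\nu L}\,e^{w^2\nu/(2\alpha^2)},\qquad F_w'=\frac\nu\alpha\Big[L\Big(u-\frac{w\nu}\alpha\Big)+\frac w\alpha\Big]F_w .
$$
With (B.1), these give for $|w|\le2$
$$
F_w^2+F_w'^2\le L^K\delta^{-(1+o(1))xw^2/S^2}\,F_w. \tag{B.4}
$$

Consider the kernel of (21) at $s=S$, including its factor $\delta^{-1}\Delta_i\mathbf 1(t_j\ge t_i)$. By (16) and (20), its conditional means given subject $i$ and given subject $j$ are bounded, respectively, by
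$$
K\delta^{-1}\Delta_i\big(F_{(a-1)S}+|F'_{(a-1)S}|\big)(u_i),\qquad K\big(F_{aS}+|F'_{aS}|\big)(u_j).
$$
By (B.4), the sum of their second moments is at most $L^K\Omega/\delta$, where
$$
\Omega=\delta^{-(1+o(1))x(1-a)^2}+\delta^{1-(1+o(1))xa^2}. \tag{B.5}
$$
At fixed $\delta$, the remaining term of Hoeffding's decomposition has variance $O(N^{-2})$. So the fluctuation of (21) at $s=S$ is $O_P(\varepsilon_n\sqrt\Omega)$.

Now restore the hats. The convolution that gave (20) gives
$$
E[\hat F_w(u)\mid y,t,\Delta]=k(y)\exp\big(wy+\epsilon_0+\epsilon_1wy+\epsilon_2w^2\big),
$$
where
$$
\epsilon_0=\tfrac12\log\frac{\hat\nu}\nu,\qquad \epsilon_1=\frac{\hat\nu\alpha}{\nu\hat\alpha}-1,\qquad \epsilon_2=\frac{\hat\nu^2}{2\hat\alpha^2}\Big(\frac1{\hat\nu}-\frac1\nu\Big).
$$
By (B.1) and (B.2), all three are $O_P(\varepsilon_n)$. Hence the mean of $\hat\Psi$ differs from $\Psi$ by $O_P(\varepsilon_n)$, uniformly in $s$, and the variance bound remains valid.

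Let $Z$ be $\hat\Psi$ minus its mean. At fixed $\delta$, the kernel and its first two $s$-derivatives are bounded. Therefore $\sup|Z'|\le|Z'(S)|+\int|Z''|$ tends to zero in probability. Using $|\hat\Psi(\hat S)|\le|\hat\Psi(S)|$ and (B.3), we get
$$
cL^{-2}|\hat S-S|\le2|Z(S)|+O_P(\varepsilon_n)+|\hat S-S|\sup|Z'|.
$$
For large $n$ the last term is absorbed on the left, so
$$
\hat S-S=O_P(\varepsilon_n\sqrt\Omega). \tag{B.6}
$$

### B.4. The cumulative hazard

Let $R(t)=E[r(t,y)k(y)e^{aSy}]$, which is at least $cL^{-1/2}$ on $[0,1]$. Define
$$
\hat R(t,s)=\frac1N\sum_j\mathbf 1(t_j\ge t)\hat F_{as}(u_j),\qquad
\hat X(s)=\frac1{\delta N}\sum_i\frac{\Delta_i\hat F_{(a-1)s}(u_i)}{R(t_i)}.
$$
At $s=S$, (16) and (20) show that their means are $R(t)$ and $\Lambda_0(1)/\delta$, up to $O_P(\varepsilon_n)$. By (B.4), their fluctuations are $O_P(\varepsilon_n\sqrt\Omega)$. For $\hat R$ this holds uniformly in $t$: symmetrize, order the subjects by $t_j$, and apply Doob's maximal inequality.

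The same argument, combined with the bound used for $Z'$, shows that $\partial_s\hat R$ and $\partial_s\hat X$ converge uniformly to their means. These means are bounded by $L^K$. By (B.6), the approximations above therefore persist at $s=\hat S$.

All terms in (22) are non-negative. So $\hat\Lambda(1)/(\delta\hat X(\hat S))$ lies between the infimum and the supremum of $R(t)/\hat R(t,\hat S)$. Consequently
$$
\log\hat\Lambda(1)-\log\Lambda_0(1)=O_P(\varepsilon_n\sqrt\Omega).
$$

We have shown $V_+\le L^K\Omega$ for both targets. If $x<1$, then $a=1$ and $\Omega\le2$ for small $\delta$. If $x\ge1$, then $x(1-a)^2=xa^2-1=\mathcal E(x)$, so $\Omega=\delta^{-\mathcal E(x)+o(1)}$. This completes the proof of Theorem 2. ∎

## Appendix C. Existence of the ML estimator

Take $A=I$ and $\beta_0=S\theta$. Call $b\ne0$ *separating* if $b\cdot z_i\ge b\cdot z_j$ whenever $\Delta_i=1$ and $t_j\ge t_i$. Up to a constant, the log partial likelihood is
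$$
-\sum_i\Delta_i\log\sum_{j:\,t_j\ge t_i}e^{\beta\cdot(z_j-z_i)}.
$$
If no separating vector exists, this tends to $-\infty$ as $|\beta|\to\infty$, so it has a maximizer.

If $b$ is separating and at least one inequality is strict, the function increases strictly along $b$ and has no maximizer. Strictness holds with high probability. Indeed, there is an event, more than $p$ subjects have $t_j=1$, and almost surely no $p+1$ covariate vectors lie on an affine hyperplane.

**The case $x<1$.** Fix $x<x'<1$ and put $\rho=\sqrt{2x'L}$. By (16), $|E[y\mid\Delta=1]|\le K$. So with high probability the mean covariate vector of the events has squared norm at most $2xL+K\le\rho^2$. A separating unit vector would then satisfy $b\cdot z_j\le\rho$ for every subject with $t_j=1$. But for every unit $b$ and small $\delta$,
$$
P(b\cdot z_j>\rho,\ t_j=1)\ge\tfrac12\Phi(-\rho)-K\delta\ge\delta^{x'}/L.
$$

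The $\epsilon$-net theorem [20] states that, in a class of VC dimension at most $d$, a sample of size $n\ge\max\{d,8/\epsilon\}$ misses some set of probability at least $\epsilon$ with probability at most $2(2en/d)^d2^{-\epsilon n/2}$. Take $d=p+1$ and $\epsilon=\delta^{x'}/L$. Since $\zeta\log(2e/\zeta)\le K\delta L^2\ll\epsilon$, the bound tends to zero. So with high probability no separating vector exists.

**The case $x>1$.** We follow the geometric method of Candès and Sur [16]. Condition on all $(t_i,\Delta_i,y_i)$. The vectors $(b\cdot z_i)_{i\le n}$ with $b\perp\theta$ form a uniformly random subspace of dimension $p-1$. Let $\mathcal K\subset\mathbb R^n$ be the closed convex cone of vectors whose event coordinates share a common value that no other coordinate exceeds.

Let $\xi\sim N(0,I_n)$. The approximate kinematic formula [21, Theorem I] implies that the subspace meets $\mathcal K\setminus\{0\}$ with probability tending to one, provided
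$$
\big[p-1-E\operatorname{dist}^2(\xi,\mathcal K)\big]/\sqrt n\to\infty.
$$
Choosing the common value $\sqrt{2L}$ gives, with high probability,
$$
E\operatorname{dist}^2(\xi,\mathcal K)\le(1+2L)\sum_i\Delta_i+nE(\xi_1-\sqrt{2L})_+^2\le n\delta(2L+3).
$$
For small $\delta$, this falls short of $p$ by a positive multiple of $n$. Hence a separating vector exists with high probability. ∎

## Appendix D. Censoring independent of the covariates

We use the blocks and conventions of Appendix B. In $\mathcal M_0(\delta)$,
$$
G(t):=P(C\ge t)=P(t_i\ge t)\exp\int_0^t\frac{P(t_i\in dt',\,\Delta_i=1)}{P(t_i\ge t')}.
$$
The denominators are at least $\frac13$ on $[0,1]$. Substitute empirical distributions from block 0. The Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts give an estimator with $\sup_{t\le1}|\hat G-G|=O_P(n^{-1/2})$.

Write $\Lambda_0(1)=\delta e^l$, so that $|l|\le K$. Put
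$$
f(y)=\delta^{-1}\big[1-\exp(-\delta e^{l+Sy})\big],\qquad \omega_i=\Delta_i/(\delta\hat G(t_i)).
$$
Given block 0, the averages of $\omega_i$ and $\omega_iz_i$ on blocks 1 and 2 have means $Ef$ and $\theta E[yf]$, up to $O_P(n^{-1/2})$. Their variances are at most $K/(\delta N)$ in every direction, and $E[yf]\ge c$. The argument for $\hat\gamma$ in Appendix B.2 therefore yields estimates of $Ef$ and $E[yf]$ with error $O_P(\varepsilon_n)$.

On the rectangle $|l|\le K$, $\frac12\le S\le2$, the map $(l,S)\mapsto(Ef,E[yf])$ has Jacobian
$$
E\left[e^{l+Sy}\exp(-\delta e^{l+Sy})\begin{pmatrix}1&y\\ y&y^2\end{pmatrix}\right]\succeq cI.
$$
The map is thus injective with a Lipschitz inverse. Matching the two moments by least squares estimates $(l,S)$ with error $O_P(\varepsilon_n)$. This proves Proposition 3. ∎
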